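# Self-Synchronization of Expander Sensor Networks with a Constant Fraction of Byzantine Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network that estimates by self-synchronization has to start from unknown states, without a common clock, and it should survive nodes that misbehave. We show that this is possible on every bounded-degree expander with $N$ nodes, of which $b\le\varepsilon N$ are Byzantine. Delays are bounded, timers drift by a factor of at most $1+\varepsilon$, and $\varepsilon$ is below a constant set by the degree, the expansion and the delay bound. The nodes are anonymous, deterministic and finite-state. They know these bounds and $N$, but not the graph, and their links are noiseless and distinguishable. For fixed $\varepsilon$ and from any initial state, all but $O(b)$ nodes lock their phases within time $O(N^{1+O(\varepsilon)}\log N)$, with time offsets $O(\log N)$. Their common frequency gives the mean of their bounded measurements with error $O(\varepsilon)$. We also prove that every deterministic protocol needs at least $\lfloor b/2\rfloor$ rounds to lock slowly rotating phases to a small constant accuracy, even on a complete graph with identifiers and perfect timing.

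## 1 Introduction

Barbarossa and Scutari [1] proposed to compute a global estimate as the common rate of a population of nonlinearly coupled dynamical systems. Like the pulse-coupled oscillators of [2], their scheme needs no fusion center, no identifiers and no prescribed initial state. They argued that it is scalable and fault tolerant when the algebraic connectivity stays bounded away from zero. Two obstacles stand between that argument and a dependable network. First, the faults they consider are removals of a few nodes, whereas a damaged or captured sensor may be *Byzantine*: it may send arbitrary, mutually inconsistent signals. Second, their states grow without bound, whereas a real device holds a phase, which wraps around.

Synchronizing bounded phases from arbitrary states despite Byzantine nodes is known as self-stabilizing Byzantine clock synchronization. It was solved for complete networks by Dolev and Welch [3], and later by a pulse-coupled mechanism [4]. Deterministic protocols for complete networks converge in time $O(b)$, where $b$ is the number of faults tolerated [5, 6]. Lenzen and Rybicki [6] left open whether the problem is as hard as consensus. A linear lower bound is known when the nodes must agree exactly on a round counter [7], but that argument fails if the phases may differ slightly and the period may vary. Sparse constructions use specially designed graphs and limit the number of faults in every neighborhood [8, 9].

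In a bounded-degree network the adversary can surround some honest nodes, so guarantees can hold only for almost all nodes [10]. Agreement and message transmission in this sense tolerate a constant fraction of faults on suitable graphs that are known to the nodes [11, 12]. On unknown expanders, the randomized agreement protocol of [13] tolerates $o(N/\log N)$ faults. All of these works assume correctly initialized nodes and synchronous rounds, so they presuppose the synchronization studied here.

This paper makes three contributions:

i) We give a self-stabilizing synchronization mechanism that tolerates a constant fraction of arbitrarily placed Byzantine nodes on every bounded-degree expander, under bounded delays and small drift. As in [1], the common frequency carries the estimate.

ii) We prove that deterministic protocols need time linear in $b$ on any graph, provided the phase error and the phase advance per round are below a fixed constant. This matches the order of [6] and shows that our convergence time has nearly the best exponent.

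iii) We show that expansion is necessary if the number of unsynchronized nodes is to be proportional to the number of faults.

As far as we know, i) is the first such protocol for any family of bounded-degree graphs, and ii) is the first lower bound for inexact phases that grows with $b$.

Several ingredients have precedents. Cut conditions for saturating coupling, and its ability to limit outside influence, appear in [14, 15, 16]. Pruning an expander around its faults goes back to [11], and our exponential potential is of the kind used in load balancing [17]. The principle that one correct node should be able to pull all the others along comes from [18], and rate limits on random walks are used in [13]. The simple connectivity of executions with two faults per round is known from set agreement [19], and a related obstruction applies to approximate agreement on cycles [20]. The new elements are a signal that Byzantine nodes can neither suppress nor sustain, and a winding argument that needs no relation between initial and final phases.

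Section 2 describes the mechanism, and Section 3 explains how it produces an estimate. Section 4 states the convergence theorem and Section 5 the lower bounds. The longer proofs are in the Appendix.

## 2 Coupling mechanism

### 2.1 Network model

The network is an undirected graph on a set $V$ of $N\ge2$ nodes, with degrees at most $d$. Let $e(S,S')$ be the number of edges between disjoint sets $S$ and $S'$. We assume that, for some $0<h\le1$,

$$e(S,V\setminus S)\ge h|S|\qquad\text{whenever } |S|\le N/2. \tag{1}$$

Fix $D\ge2$ and $\varepsilon>0$ with $1/\varepsilon$ an integer. An *execution* obeys the following rules.

1. A set $B$ of at most $\varepsilon N$ nodes is Byzantine. These nodes know everything and may send different messages to different neighbors. The other nodes are *honest*.
2. An honest node acts at its own *ticks*. Its first tick lies in $[0,2]$, and the gaps between ticks vary arbitrarily in $[1,1+\varepsilon]$.
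3. At a tick, the node reads one message on each link, updates its state, outputs a phase $\theta_i\in\mathbb R/2\pi\mathbb Z$, and broadcasts one message.
4. A message read from an honest neighbor at time $t\ge D$ was broadcast by that neighbor during $[t-D,t)$.
5. The initial states, and all messages read before time $D$, are arbitrary.

A malformed message is read as a fixed legal one. Each honest node has a measurement $\omega_i\in[1,2]$, and $\bar\omega$ denotes the mean over the honest nodes. The nodes know $N,d,h,D,\varepsilon$ and can tell their own links apart. They have no identifiers.

The mechanism uses the parameters

$$K=\frac{40}{h},\quad \alpha=\frac{\varepsilon}{8Kd},\quad W=\frac{4\ln(2N)}{\alpha},\quad L=\left\lceil\frac{128d^2}{h^2}\ln(2N)\right\rceil,\quad \Delta=D+3,$$

$$\tau=\lceil10(W+L\Delta)\rceil,\quad \eta=\frac{2^{-48d\varepsilon L}}{4N},\quad M=\left\lceil\frac{100(1+\varepsilon)^L\tau}{\eta}\right\rceil,\quad \delta_\ell=\frac{(1+\varepsilon)^\ell}{M}, \tag{2}$$

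and any integer $R\ge\tau/\varepsilon$, which sets the period. Constants in $O(\cdot)$ depend only on $d,h,D$ unless we say that $\varepsilon$ is fixed. Thus

$$W,\tau=O(\varepsilon^{-1}\log N),\qquad M=O(\varepsilon^{-1}N^{1+O(\varepsilon)}\log N).$$

### 2.2 Oscillator

Node $i$ stores a point $z_i=(x_i,y_i)$ of the square $[-2R,2R]^2$, with coordinates in $\varepsilon\mathbb Z$. Let

$$f(x)=\max\{-1,\min\{1,\varepsilon x\}\},$$

applied to vectors componentwise. At each tick the node broadcasts $z_i$ and outputs $\theta_i=\arg z_i$, with $\arg0=0$. It then sets

$$z_i\leftarrow\Pi(z_i+v_i),\qquad v_i=u_i+K\sum_{j\sim i}f(\hat z_j-z_i). \tag{3}$$

Here $\hat z_j$ is the value read from neighbor $j$, each coordinate of $v_i$ is rounded to the nearest multiple of $\varepsilon$, and $\Pi$ is the projection onto the square. This is a sampled form of the vector system of [1], with a drive $u_i$ that depends on the state. Writing $z^\perp=(-y,x)$ and $\operatorname{sgn}0=1$, the drive is

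$$u_i=\begin{cases}\big(\operatorname{sgn}(R-|z_i|)\,z_i+\omega_i z_i^\perp\big)/|z_i|,&|z_i|\ge R/2,\\[2pt] (1,\ \operatorname{sgn}y_i),&|z_i|<R/4\text{ and node }i\text{ hears an alarm},\\[2pt] (\operatorname{sgn}x_i,\ \operatorname{sgn}y_i),&\text{otherwise.}\end{cases} \tag{4}$$

### 2.3 Alarm

Set $P_{ij}=1/(2d)$ for neighbors, $P_{ii}=1-\deg(i)/(2d)$, and $P_{ij}=0$ otherwise. Node $i$ stores numbers $A_i^0,\dots,A_i^L$ in $[0,1]$. For each $\ell<L$ and each $j$ with $P_{ij}>0$, it also stores a peak detector $Y_{ij}^\ell\in[0,1]$. At each tick, before applying (3), it does the following.

1. If $A_i^0=0$ and $x_i\ge-2W$, the node *fires* and sets $A_i^0\leftarrow1$. Otherwise it sets $A_i^0\leftarrow\max\{A_i^0-\delta_0,0\}$.
2. For $0\le\ell<L$, it sets
$$Y_{ij}^\ell\leftarrow\max\{Y_{ij}^\ell-\delta_{\ell+1},\ \hat A_j^\ell\},\qquad A_i^{\ell+1}\leftarrow\sum_jP_{ij}Y_{ij}^\ell. \tag{5}$$
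Here $\hat A_j^\ell$ is the value read from $j$, and $\hat A_i^\ell$ is the node's own previous broadcast.
3. It broadcasts $A_i^0,\dots,A_i^L$ together with $z_i$.
4. It *hears an alarm* if $A_i^L$ exceeds its value $\tau$ ticks earlier by at least $\eta$.

The variables of layer $\ell$ range over the multiples of $\varepsilon^L(2d)^{-\ell}/M$, and the updates preserve these grids. For fixed $\varepsilon$, states and messages have $O(\log^2N+\log R)$ bits.

### 2.4 Network self-synchronization

Outputs are held constant between ticks, and phases are compared by their distance on the circle.

**Definition 1** *An execution is $(\sigma,\nu)$-synchronized from time $T$ on a set $H$ of honest nodes if there is a nondecreasing, unbounded, $\nu$-Lipschitz function $\Theta:[T,\infty)\to\mathbb R$ such that $\theta_i(t)$ is within $\sigma$ of $\Theta(t)$, modulo $2\pi$, for all $i\in H$ and $t\ge T$.*

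We call $\Theta$ the *reference phase*. Requiring it to be unbounded excludes a stopped clock.

## 3 Reaching the global estimate through self-synchronization

This section is informal; the proofs are in Appendix A. Saturation limits the force that any link can exert. On an expander, this keeps a large set $H$ of honest nodes within distance $W$ of their center of mass $\mu$, whatever the drives are. Since $f$ is odd, the forces inside $H$ nearly cancel. Away from the sides of the square,

$$\dot\mu=\frac1{|H|}\sum_{i\in H}u_i+O(\varepsilon).$$

The network therefore behaves like one planar oscillator under a small hostile force. Near the circle $|\mu|=R$, it rotates with angular frequency $(\bar\omega+O(\varepsilon))/R$.

A node recovers $\bar\omega$ within $O(\varepsilon)$ by measuring its phase advance over $k\ge W/\varepsilon$ ticks and multiplying by $R/k$. For Gaussian observations of a common parameter with equal variances, the sample mean is the maximum likelihood estimate. If the readings fall in a known interval, rescaling them to $[1,2]$ gives that estimate for the honest data, within $O(\varepsilon)$ times the length of the interval. An error proportional to the fraction of faults is unavoidable, since Byzantine nodes can follow the protocol with invented readings.

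The difficulty is to start the oscillator. Near the origin, opposite drives can cancel, and even a weak adversary may keep them balanced. The alarm removes this balance. Once the transients of (5) have passed, the firing of one suitable honest node is heard almost everywhere and pushes $\mu$ to the right. Byzantine nodes cannot cancel this signal, because their reports are allowed to decrease only slowly. They can forge alarms, but only for a small fraction of the time, because $A_i^L$ is bounded and also decreases slowly. So either that node fires and $\mu$ leaves to the right, or it stays silent and $\mu$ leaves to the left.

## 4 Global stability of the synchronized state

**Theorem 1** *For all $d,h,D$ there are constants $\varepsilon_0>0$ and $C$ with the following property. Assume that:*

**a1** *the graph has degrees at most $d$ and satisfies (1);*

**a2** *faults and timing obey Section 2.1, with $\varepsilon\le\varepsilon_0$;*

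**a3** *the honest nodes run (3)–(5), with the parameters (2) and $R\ge\tau/\varepsilon$.*

*Then there is a set $H$ of honest nodes, depending only on the graph and on $B$, with $|V\setminus H|\le4d|B|/h$, such that every execution is $(2W/R,\,3/R)$-synchronized on $H$ from time*

$$T=C\left(R+\varepsilon^{-1}N^{1+C\varepsilon}\log N\right). \tag{6}$$

*The reference phase satisfies $|R\dot\Theta(t)-\bar\omega|\le C\varepsilon$ for almost all $t\ge T$.*

**Proof.** See Appendix A. ∎

**Corollary 1** *Under the same assumptions, suppose that initially all but $4d\varepsilon N/h$ of the honest nodes store points within $3W$ of one point of norm $R$. Then the conclusions of Theorem 1 hold with $T=21R$.*

**Proof.** See Appendix A.4. ∎

**Remark 1.** The long start-up time is paid only once. Suppose that, after synchronization, the adversary moves to a new set of at most $\varepsilon N$ nodes, and the released nodes resume from arbitrary states. The hypothesis of Corollary 1 holds at that moment. The adversary may therefore move every $21R$ time units indefinitely, and after each move all but $O(\varepsilon N)$ nodes are synchronized again within time $21R$. For fixed $\varepsilon$ and the smallest $R$, this time is $O(\log N)$.

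**Remark 2.** Phases are easily converted into pulses. Let a node pulse at its first tick with phase in $[0,\pi/2]$ after a tick with phase in $[\pi,3\pi/2]$. From two turns after $T$, each node of $H$ pulses once per turn, and corresponding pulses are $O(W)$ apart. For fixed $\varepsilon$ this is the order of the diameter, which is the order of the known lower bound on clock skew under uncertain delays, even without faults [21].

## 5 Performance limits

An execution is *lock-step* if all nodes tick at times $1,2,\dots$ and read the messages of the previous round. We include a node's latest output and outgoing messages in its state, and the states at time $0$ are arbitrary. Such executions are allowed by the timing rules of Section 2.1.

In this section the graph is arbitrary, and a protocol is any deterministic update rule. It may use identifiers, knowledge of the graph, unbounded memory, and different messages on different links.

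### 5.1 Convergence time

**Theorem 2** *Let $4\sigma+\nu<\pi/2$, and let $T\ge0$ be an integer. Suppose that every lock-step execution of a deterministic protocol, from any initial state and with at most $b$ Byzantine nodes, is $(\sigma,\nu)$-synchronized from time $T$ on some set of more than $N/2$ honest nodes. Then $T\ge\lfloor b/2\rfloor$.*

**Proof.** See Appendix B. ∎

Hence the exponent $1+C\varepsilon$ in (6) cannot be lowered below $1$. The constants of Theorem 1 do not depend on $\varepsilon$, so we may also take $\varepsilon$ of order $1/\log N$. With the smallest $R$, the two bounds then differ by a factor $O(\log^3N)$.

**Corollary 2** *Let $b<N/2$, and let $w\ge0$ and $g>16w+4$ be integers. Suppose that every lock-step execution of a deterministic pulse protocol, from any initial state and with at most $b$ Byzantine nodes, has an infinite sequence of time windows such that:*

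- *each window has length at most $w$, and consecutive windows are at least $g$ apart;*
- *from the first window on, every honest node pulses once in each window and at no other time;*
- *the first window ends by the integer time $T$.*

*Then $T\ge\lfloor b/2\rfloor$.*

**Proof.** Give each node a counter $n_i$ of the rounds since its last pulse, and let it output $2\pi\min\{n_i,g\}/g$. If the $k$th window starts at $t_k$, put

$$\Theta(t)=2\pi\big(k+\min\{t-t_k,g\}/g\big),\qquad t_k\le t<t_{k+1}.$$

Definition 1 holds from time $T$ with $\sigma=2\pi w/g$ and $\nu=2\pi/g$. These satisfy $4\sigma+\nu<\pi/2$. ∎

A protocol for the continuous-time bounded-delay model becomes a lock-step protocol when all timers are exact and all delays are equal. So the $O(b)$ time to the first synchronized pulse achieved in [6] has the optimal order, among deterministic protocols whose pulses are separated in this way.

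### 5.2 Effect of network topology

**Proposition 1** *Let $4\sigma+\nu<\pi/2$. Suppose that, whenever $|B|\le\varepsilon N$, every lock-step execution of a deterministic protocol is $(\sigma,\nu)$-synchronized from the integer time $T$ on all but $\kappa|B|$ nodes. Then the graph satisfies (1) with $h=\min\{2\varepsilon,1/\kappa\}$.*

**Proof.** Let $|S|\le N/2$, and let $B$ consist of the nodes outside $S$ with a neighbor in $S$. Then $|B|\le e(S,V\setminus S)$, and we are done if $|B|>\varepsilon N$.

Otherwise take a fault-free execution, which is synchronized on all nodes. Choose an integer $k$ with $\Theta(T+k)-\Theta(T)\in[\pi,\pi+\nu]$. Let $S$ follow this execution, and let the other honest nodes follow it advanced by $k$ rounds. The nodes of $B$ send each side the messages it expects. At time $T$, phases on opposite sides differ by at least $\pi-\nu-2\sigma>2\sigma$. The synchronized set therefore misses all of $S$ or all of $V\setminus S$, which gives $\kappa|B|\ge|S|$. ∎

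## 6 Conclusion

Saturating coupling, together with a rate-limited alarm, lets almost all nodes of a bounded-degree expander synchronize from any state and estimate a common mean despite a constant fraction of Byzantine nodes. Expansion and a linear convergence time are both necessary, in the sense of Section 5.

A factor $N^{O(\varepsilon)}$ remains between our time bounds when $\varepsilon$ is constant. The tolerated fraction $\varepsilon_0$ is small, and we have not optimized it. The lower bound concerns deterministic protocols only, and the upper bound does not cover channel noise or jamming.

# Appendix

## A Proof of Theorem 1

Throughout, $\varepsilon_0$ is small enough in terms of $d,h,D$. We first choose $H$. We then show that its nodes stay together, analyze the alarm, and follow the center of mass.

**Lemma 1** *There is a set $H\subseteq V\setminus B$ whose complement $F$ satisfies $|F|\le4d|B|/h\le N/3$ and $e(H,F)\le3d\varepsilon|H|$, and such that*

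$$e(S,H\setminus S)\ge e(S,F)+\frac h4|S|\qquad\text{for } S\subseteq H,\ |S|\le|H|/2. \tag{7}$$

**Proof.** Choose $F$ to minimize $e(F,V\setminus F)-h|F|/4$ subject to $B\subseteq F$ and $|F|\le2N/3$. The minimum is at most $d|B|$. By (1), $e(F,V\setminus F)\ge h|F|/2$. Hence $|F|\le4d|B|/h\le N/3$ and $e(H,F)\le2d|B|\le3d\varepsilon|H|$.

For $S$ as in (7), we have $|F\cup S|\le(N+|F|)/2\le2N/3$. Comparing $F$ with $F\cup S$ gives (7). ∎

We call $H$ the *core*. Nothing is assumed about the messages from $F$.

### A.1 Cohesion of the core

For $i\in H$, let $\tilde z_i(t)=(\tilde x_i(t),\tilde y_i(t))$ be the point broadcast at the last tick at or before $t$. Let $u_i(t)$ and $v_i(t)$ be the vectors computed at that tick. Between consecutive ticks $t'$ and $t''$, define

$$z_i(t)=\Pi\left(\tilde z_i+\frac{t-t'}{t''-t'}\,v_i\right).$$

This path is continuous and equals the broadcast point at every tick. Each coordinate has speed at most $v_{\max}=4+Kd$ and differs from that of $\tilde z_i$ by at most $v_{\max}$. For almost all $t\ge D+2$,

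$$\dot z_i=u_i+K\sum_{j\in H,\ j\sim i}f(z_j-z_i)+K\beta_i+\zeta_i+c_i. \tag{8}$$

The last three terms are as follows.

- The vector $\beta_i$ collects the links to $F$. Each coordinate is at most $e(\{i\},F)$ in absolute value.
- The error $\zeta_i$ is $O(\varepsilon)$. In each coordinate, rounding contributes at most $\varepsilon$ and the tick length at most $\varepsilon v_{\max}$. Stale values contribute at most $Kd\varepsilon v_{\max}(D+4)$, because $f$ is $\varepsilon$-Lipschitz.
- The correction $c_i$ comes from $\Pi$ and is $O(1)$. A coordinate of $c_i$ is nonzero only when that coordinate of $z_i$ equals $\pm2R$, and it then points inward.

Let $\mu=(\mu_x,\mu_y)$ be the mean of the $z_i$ over $H$. The internal couplings cancel, so Lemma 1 gives

$$\dot\mu=\frac1{|H|}\sum_{i\in H}(u_i+c_i)+\zeta,\qquad|\zeta|=O(\varepsilon),\quad|\zeta|\le\frac18. \tag{9}$$

**Lemma 2** *Let $x=(x_i)_{i\in H}$ be either coordinate of the $z_i$, at a time when (8) holds. Let $\psi_i$ be a nondecreasing function of $x_i$, the same for all $i$, with $\sum_i\psi_i=0$. Then*

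$$\sum_i\psi_i\dot x_i\le-\frac12\|\psi\|_1+K{\sum}'|\psi_i-\psi_j|, \tag{10}$$

*where $\sum'$ runs over the edges inside $H$ with $|x_i-x_j|<1/\varepsilon$.*

**Proof.** Let $g_i$ be the relevant coordinate of $u_i+K\beta_i+\zeta_i$, and let $\bar g$ be its mean over $H$. Then $|g_i|\le4+Ke(\{i\},F)$ and $|\bar g|\le5$. For $|S|\le|H|/2$, inequality (7) and $Kh/4=10$ give

$$\Big|\sum_{i\in S}(g_i-\bar g)\Big|\le9|S|+Ke(S,F)\le Ke(S,H\setminus S)-|S|.$$

Passing to complements, we obtain for every $S\subseteq H$

$$\sum_{i\in S}(g_i-\bar g)\le Ke(S,H\setminus S)-\min\{|S|,|H\setminus S|\}.$$

Apply this to $S=\{i:\psi_i>a\}$ and integrate over $a\in\mathbb R$. With $m$ a median of $\psi$, the result is

$$\sum_i\psi_ig_i\le K\sum_{ij}|\psi_i-\psi_j|-\|\psi-m\|_1,$$

where $\sum_{ij}$ runs over all edges inside $H$. Since $\psi$ sums to zero, $\|\psi\|_1\le2\|\psi-m\|_1$.

By monotonicity, the internal couplings contribute $-K\sum_{ij}|\psi_i-\psi_j|\,|f(x_i-x_j)|$. This cancels the terms with $|x_i-x_j|\ge1/\varepsilon$ and is nonpositive on the other edges. Finally, $\psi_i\ge0$ when $x_i=2R$, and $\psi_i\le0$ when $x_i=-2R$. So the corrections $c_i$ contribute nothing positive. ∎

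**Lemma 3** *For $t\ge T_0:=D+2+16R$ and all $i\in H$, both $z_i(t)$ and $\tilde z_i(t)$ are within $W$ of $\mu(t)$.*

**Proof.** For either coordinate, put

$$Z_\pm=\sum_{i\in H}e^{\pm\alpha x_i},\qquad p_i=\frac{e^{\alpha x_i}}{Z_+},\qquad q_i=\frac{e^{-\alpha x_i}}{Z_-},\qquad U=\ln(Z_+Z_-).$$

Then $\dot U=\alpha\sum_i(p_i-q_i)\dot x_i$, and Lemma 2 applies to $\psi=p-q$. On an edge counted by $\sum'$,

$$|\psi_i-\psi_j|\le\frac\alpha\varepsilon(p_i+p_j+q_i+q_j).$$

The last term of (10) is therefore at most $2Kd\alpha/\varepsilon=1/4$. Also

$$\|p-q\|_1\ge2-2\sum_i\sqrt{p_iq_i}=2-2|H|e^{-U/2}.$$

Thus $\dot U\le-\alpha/4$ whenever $U\ge2\ln(2N)$. At time $D+2$ we have $U\le2\ln N+4\alpha R$, so $U\le2\ln(2N)$ for all $t\ge T_0$.

Since $\alpha(\max_ix_i-\min_ix_i)\le U$, each coordinate then has range at most $W/2$. The claim follows from $\sqrt2\,(W/2+v_{\max})\le W$. ∎

### A.2 Propagation of the alarm

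Let $P_H$ be the symmetric matrix obtained by restricting $P$ to $H\times H$.

**Lemma 4** *There is a node $s\in H$ such that $P_H^L(i,s)\ge2\eta$ for at least $7|H|/8$ nodes $i\in H$.*

**Proof.** Add $e(\{i\},F)/(2d)$ to the $i$th diagonal entry of $P_H$. This gives a symmetric stochastic matrix $Q$ with diagonal at least $1/2$, and hence with nonnegative eigenvalues. By (7), its conductance is at least $h/(8d)$. Cheeger's inequality [22] states that the spectral gap of a reversible chain is at least half the square of its conductance. Therefore

$$Q^L(j,i)\ge\frac1{|H|}-e^{-Lh^2/(128d^2)}\ge\frac1{2|H|}\qquad(i,j\in H). \tag{11}$$

Run the chain $Q$ for $L$ steps, and let $J$ count the steps that start at a node with a neighbor in $F$. From a uniform start, $\mathbb EJ\le3d\varepsilon L$ by Lemma 1. Choose a starting node $s$ with $\mathbb E_sJ\le3d\varepsilon L$.

Let $J_i$ be the expectation of $J$ given that this chain ends at $i$. By (11), the mean of the $J_i$ is at most $6d\varepsilon L$. So $J_i\le48d\varepsilon L$ for at least $7|H|/8$ nodes.

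A step counted by $J$ has at least half as much weight under $P_H$ as under $Q$, and every other step has the same weight. For the nodes just found, Jensen's inequality gives $P_H^L(s,i)\ge Q^L(s,i)2^{-J_i}\ge2\eta$. ∎

Fix this node $s$. The alarm variables, and the property of hearing an alarm, are held constant between ticks. Put $T_1=2\Delta+2M$.

**Lemma 5** *The following hold from time $T_1+2\tau$ on.*

1. *If $s$ fires at time $t^*$, then at least $7|H|/8$ core nodes hear an alarm throughout $[t^*+L\Delta+2,\ t^*+\tau)$.*
2. *In any interval of length $\Lambda\ge M$, each core node hears alarms for a total time of at most $\Lambda/16$.*

**Proof.** Put $\delta=\delta_L$, so that $\delta\tau\le\eta/100$. At an honest node, $A_i^\ell$ decreases by at most $\delta_\ell$ per tick, and $Y_{ij}^\ell$ by at most $\delta_{\ell+1}$. An interval of length $a$ contains at most $a+1$ ticks.

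*Tracking.* We claim that, for $i,j\in H$ with $P_{ij}>0$ and for $t\ge T_1$,

$$A_j^\ell(t-\Delta)-2\delta\Delta\le Y_{ij}^\ell(t)\le A_j^\ell(t)+\delta\Delta. \tag{12}$$

The detector is at least its latest reading, which was broadcast during $[t-\Delta,t]$. This proves the lower bound.

For the upper bound, unroll (5). The detector is the maximum of its initial value and its past readings, each reduced by $\delta_{\ell+1}$ for every later tick. By time $T_1$, the initial value and the readings taken before time $D$ have been reduced to at most $0$. Any other reading, taken $k$ ticks before the latest one, was broadcast no earlier than $t-2-k(1+\varepsilon)-D$. It is therefore at most

$$A_j^\ell(t)+\delta_\ell\big(k(1+\varepsilon)+\Delta\big).$$

Subtracting $k\delta_{\ell+1}=k(1+\varepsilon)\delta_\ell$ proves (12).

*Part 1.* Take times $t_1,t_2$ with $T_1\le t_1<t^*$ and $t^*+L\Delta\le t_2\le t_1+2\tau$. For $i\in H$, define

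$$G_i^\ell=A_i^\ell\big(t_2-(L-\ell)\Delta\big)-A_i^\ell(t_1)+3\delta\tau+3\ell\delta\Delta.$$

Each node has at most $3\tau$ ticks in $(t_1,t_2]$, and $A_s^0$ jumps by $1$ at $t^*$. Hence $G_i^0\ge0$ for all $i\in H$, and $G_s^0\ge1$.

Consider the increment of $Y_{ij}^\ell$ from $t_1$ to $t_2-(L-\ell-1)\Delta$, and add $3\delta\tau+3(\ell+1)\delta\Delta$ to it. For $j\in H$, the result is at least $G_j^\ell$, by (12). For $j\in F$, it is nonnegative, because the detector decreases slowly whatever $j$ sends. The rows of $P$ sum to one, so $G^{\ell+1}\ge P_HG^\ell$ componentwise. Since $L\Delta\le\tau$, we conclude that

$$A_i^L(t_2)-A_i^L(t_1)\ge P_H^L(i,s)-6\delta\tau.$$

For the nodes of Lemma 4, the right side is at least $\eta$. Now let $t_2$ be any tick of such a node in $[t^*+L\Delta,t^*+\tau)$, and let $t_1$ be its tick $\tau$ ticks earlier. These times meet the conditions above, so the node hears an alarm at $t_2$. This proves part 1.

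*Part 2.* The interval is covered by $k\le\Lambda+2\le2\Lambda$ gaps between ticks of node $i$. At the ticks that start these gaps, take the differences between $A_i^L$ and its value $\tau$ ticks earlier. Their sum telescopes and is at most $\tau$, and each of them is at least $-\delta\tau$. If $m$ of them are at least $\eta$, then $m\eta\le\tau+k\delta\tau$. As $\tau/\eta\le M/100$, we get $m\le3\Lambda/100$. The total hearing time is at most $2m\le\Lambda/16$. ∎

### A.3 Global stability of the synchronized state

Put $T_2=T_0+T_1+2\tau$, $T_3=T_2+2M+4$ and $T_4=T_3+M+R$.

**Lemma 6** *At some time in $[T_2,\ T_4+\tau+R]$ we have $|\mu|\ge R/3$.*

**Proof.** Suppose not. By Lemma 3, throughout this interval every core node has $|\tilde z_i|<R/2$ and $c_i=0$. Both coordinates of its drive are $\pm1$.

If $|\mu_y|>W$, all the $\tilde y_i$ have the sign of $\mu_y$. By (9), $|\mu_y|$ then grows at rate at least $7/8$ and reaches $R/3$ within time $R$. The same happens to $\mu_x$ if $\mu_x>W$. Therefore

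$$|\mu_y|\le W\quad\text{and}\quad\mu_x\le W\qquad\text{on }[T_2,T_4+\tau]. \tag{13}$$

Suppose that $s$ fires at a time $t^*\in[T_2,T_4]$. Then $\mu_x(t^*)\ge-3W$. Since $|\dot\mu_x|\le2$, all core nodes have $|\tilde z_i|\le5W+2\tau<R/4$ during $[t^*,t^*+\tau]$, so they obey any alarm they hear. On the interval in part 1 of Lemma 5, equation (9) gives $\dot\mu_x\ge3/4-1/8>1/2$. Thus

$$\mu_x(t^*+\tau)\ge-3W-2(L\Delta+2)+\tfrac12(\tau-L\Delta-2)>W,$$

contrary to (13). So $s$ does not fire in $[T_2,T_4]$.

Its variable $A_s^0$ then reaches $0$ within $M$ ticks. After that, it can avoid firing only by having $x_s<-2W$. Hence $\tilde x_s<-2W$ on $[T_3,T_4]$, and Lemma 3 gives $\tilde x_i<0$ there for all $i\in H$. On this interval, the first coordinate of $u_i$ is $-1$ unless node $i$ hears an alarm. By part 2 of Lemma 5 and (9),

$$\mu_x(T_4)-\mu_x(T_3)\le\left(-1+\frac2{16}+\frac18\right)(M+R)\le-\frac{3R}4.$$

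This is impossible while $|\mu|<R/3$. ∎

It remains to follow $\mu$ once $r=|\mu|$ is at least $R/3$, at a time $t\ge T_0$. Whenever $r>R/4+W$, no core node obeys an alarm, and

$$\left|\frac{\tilde z_i}{|\tilde z_i|}-\frac\mu r\right|\le\frac{2W}r=O(\varepsilon). \tag{14}$$

If $R/4+W<r<R-W$, every drive has component at least $1$ along $\tilde z_i$, and $c_i=0$. By (9) and (14), $\dot r\ge1/2$.

If $r>R+W$, every drive has component $-1$ along $\tilde z_i$. Moreover $c_i\cdot\mu\le0$, because a coordinate of $z_i$ equal to $\pm2R$ has the same sign as that coordinate of $\mu$. Hence $\dot r\le-1/2$.

Since $r<3R$ always, $\mu$ enters the annulus $|r-R|\le W$ within a further time $4R$, and it never leaves.

In this annulus, all core nodes use the first line of (4), and $c_i=0$. Let $\Theta$ be a continuous determination of $\arg\mu$. By (9) and (14),

$$\dot\Theta=\frac{\dot\mu\cdot\mu^\perp}{r^2}=\frac1r\left(\frac1{|H|}\sum_{i\in H}\omega_i+O(\varepsilon)\right)=\frac{\bar\omega+O(\varepsilon)}R.$$

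The last step uses $|F|=O(\varepsilon N)$ and $W\le\varepsilon R$. In particular, $1/(2R)\le\dot\Theta\le3/R$. By Lemma 3, each $\theta_i$ is within $\arcsin(W/r)\le2W/R$ of $\Theta$. All of this holds from time $T_4+\tau+5R=O(R+M)$, which proves Theorem 1. ∎

### A.4 Proof of Corollary 1

The points move by $O(1)$ before time $D+2$. At that time, therefore, $r=R+O(\varepsilon R)$, and the mean of $|z_i-\mu|^2$ over $H$ is $O(\varepsilon R^2)$.

Apply Lemma 2 to either coordinate, with $\psi$ its deviation from the mean. Since $|\psi_i|\le4R$,

$$\frac12\frac{d}{dt}\|\psi\|_2^2\le-\frac{\|\psi\|_2^2}{8R}+\frac{Kd|H|}\varepsilon.$$

As $R\ge\varepsilon^{-2}$, the mean of $|z_i-\mu|^2$ remains $O(\varepsilon R^2)$ at all later times. So at each time, all but an $O(\varepsilon)$ fraction of the core have both $z_i$ and $\tilde z_i$ within $R/100$ of $\mu$.

If $0.6R\le r\le0.8R$, these nodes have $c_i=0$ and drives with component at least $0.9$ along $\mu$. The other nodes contribute $O(\varepsilon)$ to (9), so $\dot r>0$. Hence $r\ge0.8R$ at all times from $D+2$ on. The argument following Lemma 6 now applies from $T_0$, and gives synchronization from $T_0+4R\le21R$. ∎

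## B Proof of Theorem 2

Suppose that $T<\lfloor b/2\rfloor$, so that $2(T+1)\le b$. We show that the phase reached after $T$ rounds lifts to a bounded real function of the initial state. We then show that this function is unbounded along a fault-free execution.

### B.1 Lifting the phase

Let $X=\prod_iX_i$ be the set of configurations, and let $\Gamma=(\Gamma_1,\dots,\Gamma_N):X\to X$ be one fault-free round. For $x\in X$, choose a point $\varphi(x)$ of the circle that is within $\sigma$ of the outputs of more than $N/2$ nodes. If there is no such point, choose $\varphi(x)$ arbitrarily.

A *box* is a nonempty product set $U=\prod_iU_i\subseteq X$. It is *thin* if at most two factors have more than one element; these are its *free* coordinates. Put $U^+=\prod_j\Gamma_j(U)$. Every thin box has *depth* $0$. A thin box has depth $k+1$ if it lies in $U^+$ for some thin box $U$ of depth $k$. A box may have several depths.

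**Lemma 7** *If $U$ is a thin box of depth $T$, then $\varphi(U\cup U^+)$ lies in an open half circle.*

**Proof.** Take thin boxes $U^0,\dots,U^T=U$ with $U^{k+1}\subseteq(U^k)^+$. Let $B$ be the union of their free coordinates, so that $|B|\le2(T+1)\le b$. Each node outside $B$ has a single state in each $U^k$.

Fix $y\in U^+$. We claim that there is an execution with Byzantine set $B$ in which the honest nodes pass through these states, and have their states from $y$ at time $T+1$. Indeed, the state required of an honest node $j$ at time $k+1$ is $\Gamma_j(x)$ for some $x\in U^k$. This $x$ agrees with the states of all honest nodes at time $k$. It suffices for the Byzantine nodes to send $j$ the messages they would send in $x$. After time $T+1$ the execution continues in any way.

Let $\Theta$ be its reference phase. Two majorities intersect, so $\varphi(x)$ is within $2\sigma$ of $\Theta(T)$ for every $x\in U$. Likewise $\varphi(y)$ is within $2\sigma$ of $\Theta(T+1)$. Fix $x_0\in U$. Since $y$ was arbitrary, all of $\varphi(U\cup U^+)$ is within $4\sigma+\nu<\pi/2$ of $\varphi(x_0)$. ∎

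Join two configurations by an edge if they differ in exactly one coordinate. A *chain* is a finite integer combination of oriented edges, with $(y,x)=-(x,y)$. A *cycle* is a sum of closed walks.

**Lemma 8** *A cycle in a box $U$ is a sum of cycles, each lying in a thin box contained in $U$.*

**Proof.** Take a closed walk. Two consecutive steps in different coordinates can be exchanged by adding a four-edge cycle, and this cycle lies in a thin box contained in $U$. Use such exchanges to sort the steps by coordinate. Each coordinate returns to its initial value, so its steps now form a closed walk with one free coordinate. ∎

For each edge $(x,y)$, choose a path $\Gamma_\#(x,y)$ from $\Gamma x$ to $\Gamma y$ that changes each differing coordinate once. Use the reverse path for $(y,x)$, and extend $\Gamma_\#$ linearly. This map sends an edge to at most $N$ edges, cycles to cycles, and chains in a box $U$ to chains in $U^+$. By induction, using Lemma 8:

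- every edge occurring in $\Gamma_\#^Tp$, for any chain $p$, is a thin box of depth $T$;
- for every cycle $c$, the chain $\Gamma_\#^Tc$ is a sum of cycles lying in thin boxes of depth $T$.

Let $a(x,y)\in[-\pi,\pi]$ be the shortest signed angle from $\varphi(x)$ to $\varphi(y)$, with ties broken antisymmetrically. Extend $a$ linearly to chains. On a set of configurations whose phases lie in an open half circle, $a$ is the increment of a real function. By Lemma 7, it follows that $a(\Gamma_\#^Tc)=0$ for every cycle $c$.

There is therefore a function $\Psi:X\to\mathbb R$ with

$$\Psi(y)-\Psi(x)=a(\Gamma_\#^Tp)\qquad\text{for every walk }p\text{ from }x\text{ to }y. \tag{15}$$

After adding a constant, $\Psi(x)\equiv\varphi(\Gamma^Tx)$ modulo $2\pi$ for all $x$. Any two configurations are joined by at most $N$ edges, so

$$|\Psi(y)-\Psi(x)|\le\pi N^{T+1}. \tag{16}$$

### B.2 Winding along an execution

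Put $\gamma(x)=a(x,\Gamma x)$. If an edge $(x,y)$ is a thin box of depth $T$, Lemma 7 gives

$$a(\Gamma_\#(x,y))-a(x,y)=\gamma(y)-\gamma(x).$$

Now let $p$ be a walk between any two configurations $x$ and $y$, and sum this identity over $\Gamma_\#^Tp$. Applying (15) to $p$ and to $\Gamma_\#p$, we obtain

$$\big[\Psi(\Gamma y)-\Psi(\Gamma x)\big]-\big[\Psi(y)-\Psi(x)\big]=\gamma(\Gamma^Ty)-\gamma(\Gamma^Tx).$$

Thus $\Psi(\Gamma x)-\Psi(x)-\gamma(\Gamma^Tx)$ does not depend on $x$. It vanishes modulo $2\pi$, so it equals $2\pi m$ for some integer $m$.

Take the fault-free execution from any $x$, with reference phase $\Theta$. For $k\ge T$, write $\varphi(\Gamma^kx)\equiv\Theta(k)+\xi_k$ with $|\xi_k|\le2\sigma$. Since $4\sigma+\nu<\pi$,

$$\gamma(\Gamma^kx)=\Theta(k+1)-\Theta(k)+\xi_{k+1}-\xi_k.$$

Summing along the execution gives

$$\Psi(\Gamma^kx)-\Psi(x)=2\pi mk+\Theta(T+k)-\Theta(T)+\xi_{T+k}-\xi_T.$$

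If $m\ge0$, the right side tends to $+\infty$, because $\Theta$ is nondecreasing and unbounded. If $m<0$, it tends to $-\infty$, because $\nu<2\pi$. Both cases contradict (16). ∎

## References

[1] S. Barbarossa and G. Scutari, "Decentralized maximum likelihood estimation for sensor networks composed of nonlinearly coupled dynamical systems," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[2] R. E. Mirollo and S. H. Strogatz, "Synchronization of pulse-coupled biological oscillators," *SIAM J. Appl. Math.*, vol. 50, 1990.

[3] S. Dolev and J. L. Welch, "Self-stabilizing clock synchronization in the presence of Byzantine faults," *J. ACM*, vol. 51, 2004.

[4] A. Daliot, D. Dolev and H. Parnas, "Self-stabilizing pulse synchronization inspired by biological pacemaker networks," *Proc. SSS*, 2003.

[5] D. Dolev and E. N. Hoch, "Byzantine self-stabilizing pulse in a bounded-delay model," *Proc. SSS*, 2007.

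[6] C. Lenzen and J. Rybicki, "Self-stabilising Byzantine clock synchronisation is almost as easy as consensus," *J. ACM*, vol. 66, 2019.

[7] D. Dolev et al., "Synchronous counting and computational algorithm design," *J. Comput. Syst. Sci.*, vol. 82, 2016.

[8] D. Dolev, M. Függer, C. Lenzen, M. Perner and U. Schmid, "HEX: Scaling honeycombs is easier than scaling clock trees," *J. Comput. Syst. Sci.*, vol. 82, 2016.

[9] J. Bund, C. Lenzen and W. Rosenbaum, "Fault tolerant gradient clock synchronization," *Proc. PODC*, 2019.

[10] C. Dwork, D. Peleg, N. Pippenger and E. Upfal, "Fault tolerance in networks of bounded degree," *SIAM J. Comput.*, vol. 17, 1988.

[11] E. Upfal, "Tolerating linear number of faults in networks of bounded degree," *Proc. PODC*, 1992.

[12] M. Bafna and D. Minzer, "Constant degree networks for almost-everywhere reliable transmission," arXiv:2501.00337.

[13] J. Augustine, F. Dufoulon and G. Pandurangan, "Fully-distributed Byzantine agreement in sparse networks," arXiv:2410.20865.

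[14] M. Bürger, D. Zelazo and F. Allgöwer, "Hierarchical clustering of dynamical networks using a saddle-point analysis," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[15] W. Ben-Ameur, P. Bianchi and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264.

[16] L. He, S. P. Karimireddy and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545.

[17] Y. Peres, K. Talwar and U. Wieder, "Graphical balanced allocations and the $(1+\beta)$-choice process," *Random Struct. Algorithms*, vol. 47, 2015.

[18] T. K. Srikanth and S. Toueg, "Optimal clock synchronization," *J. ACM*, vol. 34, 1987.

[19] M. Herlihy, S. Rajsbaum and M. R. Tuttle, "Unifying synchronous and asynchronous message-passing models," *Proc. PODC*, 1998.

[20] D. Alistarh, F. Ellen and J. Rybicki, "Wait-free approximate agreement on graphs," *Theor. Comput. Sci.*, vol. 948, 2023.

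[21] S. Biaz and J. L. Welch, "Closed form bounds for clock synchronization under simple uncertainty assumptions," *Inf. Process. Lett.*, vol. 80, 2001.

[22] A. Sinclair and M. Jerrum, "Approximate counting, uniform generation and rapidly mixing Markov chains," *Inf. Comput.*, vol. 82, 1989.
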